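# Sharp sample sizes for Gaussian and bootstrap calibration of spectral tests on networks with weakly correlated edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations of networks on $n$ nodes can be compared through the spectral norm of the difference of their sample means. The Tracy–Widom test of Chen, Zhou and Lin does this for independent edges. We determine how many networks per group, $m$, are needed for Gaussian and bootstrap calibration when the edges are dependent. We assume that the top eigenvalue of the edge covariance matrix is at most a constant times the average edge variance, and that bilinear forms of the networks have bounded standardized eighth moments. The covariance may be singular, and no limit law is assumed. Up to logarithmic factors, we prove two results. (1) The Gaussian approximation has Kolmogorov error at most $n^{7/6}m^{-1/2}+n^{-1/3}$, so $m\gg n^{7/3}$ suffices. (2) A multiplier bootstrap that matches third moments is consistent when $m\gg n^{5/3}$. It therefore gives an asymptotically exact test of equal means from fewer networks than there are node pairs. Examples show that neither exponent can be lowered for the respective method.

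## 1. Introduction

In neuroscience and other fields each subject contributes a whole network, and one asks whether two groups have the same mean network. Ginestet et al. (2017) treat this problem for a fixed number of nodes. For large networks, Ghoshdastidar and von Luxburg (2018) and Chen, Zhou and Lin (2019) use the largest singular value of a standardized difference matrix and calibrate it by the Tracy–Widom law. Their theory requires independent edges.

Independence is hard to defend for such data. When Chen, Zhou and Lin split their healthy controls at random, their preferred test rejects in every repetition at seven of the nine thresholds they try. Dependence is a plausible cause. The statistic can fluctuate on the relative scale $n^{-2/3}$, so a small error in its null law can destroy the level. This paper asks how many networks are needed to calibrate the statistic when the dependence is unknown.

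The general results known to us require very large samples. Central limit theorems over convex sets, applied in dimension of order $n^2$, need $m\gg n^7$ (Bentkus, 2003) or $m\gg n^5$ (Fang and Koike, 2024). For sample covariance matrices, the bootstrap bound of Han, Xu and Zhou (2018) needs $m\gg n^9$, and the dimension-free bound of Lopes (2022) needs a decaying spectrum. The universality and comparison theorems of Brailovskaya and van Handel (2024) and Tropp (2026) locate extreme eigenvalues of general sums, but with errors above the Tracy–Widom scale. That scale has been reached for structured models, such as matrices with decaying correlations (Alt et al., 2020) and sums of rank-one matrices (Chen and Lyu, 2026).

We work under a bounded covariance condition and an eighth moment condition, stated as (A1) and (A2) below. With the constants in these conditions fixed, and up to logarithms, the critical sample size is $n^{7/3}$ for the Gaussian approximation and $n^{5/3}$ for the third-moment multiplier bootstrap. Between these sizes the choice of method matters. The third-moment bootstrap has the correct level, while the random-sign bootstrap can reject a true null hypothesis with probability tending to one.

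The proofs use no local law and never identify the spectral edge. They rest on an upper bound for the number of eigenvalues near the top of a Gaussian matrix. This bound allows a Lindeberg replacement even when a single summand is much larger than the fluctuation of the statistic.

Section 2 presents the test and its guarantees. Section 3 states the underlying results on random matrices, and Section 4 concludes. The proofs are in the appendix.

## 2. Two-sample testing for networks with dependent edges

### 2.1 Notation

For a symmetric $n\times n$ matrix $W$, the eigenvalues are $\lambda_1(W)\ge\dots\ge\lambda_n(W)$, the spectral norm is $\sigma_1(W)=\|W\|$, and the Frobenius norm is $\|W\|_F$. For $z>\lambda_1(W)$ put $R_z(W)=(z-W)^{-1}$.

The $L^r$ norm of a random variable is $\|\cdot\|_r$. The Kolmogorov distance between the laws of two random variables is $d_{\rm Kol}$. For a random matrix $X$, let
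$$\beta(X)=\sup_{|u|=|w|=1}\|u^TXw\|_8 .$$

Throughout, $n\ge3$ and $\ell=\log n$. The letter $c$ denotes an absolute constant. The letter $C$ denotes a constant depending only on $K$ below and, for the bootstrap, on the law of the multipliers. Both may change from line to line.

### 2.2 Problem setup

For $s=1,2$, let $A_s^{(1)},\dots,A_s^{(m_s)}$ be independent copies of a random symmetric $n\times n$ matrix $A_s$ with mean $P_s$. The two samples are independent, and the networks may be binary or weighted. We test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$
The two laws may differ under $H_0$, so a permutation test need not be exact.

Write $\bar A_s$ for the sample means, and set
$$m=\min(m_1,m_2),\qquad Z=\sqrt m\,(\bar A_1-\bar A_2),\qquad Z^\circ=Z-EZ,\qquad v=n^{-2}E\|Z^\circ\|_F^2 .$$
We suppose that $v>0$ and make two assumptions, with $K,b\ge1$.

**(A1)** $\operatorname{Var}\{\operatorname{tr}(DZ)\}\le Kv\|D\|_F^2$ for every symmetric $D$.

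**(A2)** $\beta(A_s-P_s)\le b\sqrt v$ for $s=1,2$.

Condition (A1) bounds the top eigenvalue of the covariance matrix of the edges by a multiple of the average edge variance. It puts no lower bound on that matrix. We treat $K$ as fixed. We keep $b$ explicit because it grows for sparse networks.

**Remark 2.1.** For binary networks with $v$ bounded below, both conditions hold with fixed constants when the edges have a dependency graph of bounded degree. They also allow global dependence: in the first example of Appendix F, all edges of a network are determined by $n$ random signs. Condition (A1) does exclude a strong common factor, such as a subject-specific overall density. Any fixed linear map of symmetric matrices may be applied to the networks first, for example to weight edges or to remove a known factor. The assumptions then refer to the transformed networks.

### 2.3 Calibration of the test statistic

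The test statistic is $\sigma_1(Z)$, which equals $\sigma_1(Z^\circ)$ under $H_0$.

**Theorem 2.2 (Gaussian approximation).** Assume (A1) and (A2). Let $G$ be the centered Gaussian symmetric matrix with the covariance of $Z$. Then
$$d_{\rm Kol}\big(\sigma_1(Z^\circ),\sigma_1(G)\big)\le C\ell^c\left(\frac{b^3n^{7/6}}{\sqrt m}+n^{-1/3}\right).$$

The covariance is unknown in practice, so we use a bootstrap. Let $\xi_{sk}$ be independent of the data and i.i.d. with a fixed bounded law satisfying
$$E\xi=0,\qquad E\xi^2=E\xi^3=1. \tag{1}$$
The two-point law of Mammen (1993) is an example. Define
$$Z^*=\frac{\sqrt m}{m_1}\sum_{k=1}^{m_1}\xi_{1k}\big(A_1^{(k)}-\bar A_1\big)-\frac{\sqrt m}{m_2}\sum_{k=1}^{m_2}\xi_{2k}\big(A_2^{(k)}-\bar A_2\big).$$
Let $F^*$ be the distribution function of $\sigma_1(Z^*)$ given the data, and let $\hat c_\alpha$ be its $(1-\alpha)$ quantile. We reject $H_0$ when
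$$\sigma_1(Z)>\hat c_\alpha. \tag{2}$$
The procedure does not use $K$, $b$ or $v$.

**Theorem 2.3 (Bootstrap consistency).** Assume (A1), (A2) and (1). Let $F$ be the distribution function of $\sigma_1(Z^\circ)$. Whether or not $H_0$ holds,
$$E\sup_y|F^*(y)-F(y)|\le C\ell^c\left\{\left(\frac{b^4n^{5/3}}{m}\right)^{1/6}+n^{-1/9}\right\}.$$

In the next two corollaries the assumptions of Theorem 2.3 hold, $K$ and $\alpha\in(0,1)$ are fixed, and $n\to\infty$. We also require $m/(b^4n^{5/3}\ell^{c})\to\infty$ for a sufficiently large absolute constant $c$.

**Corollary 2.4 (Asymptotic type I error).** We have $P\{\sigma_1(Z^\circ)>\hat c_\alpha\}\to\alpha$. In particular, under $H_0$ the test (2) rejects with probability tending to $\alpha$.

**Corollary 2.5 (Asymptotic power).** There is a constant $C$ such that, if $\sigma_1(P_1-P_2)\ge C\sqrt{nv/m}$, the test (2) rejects with probability tending to one.

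### 2.4 Sharpness of the sample sizes

**Theorem 2.6 (Failure below the thresholds).** In each case below there are populations satisfying $H_0$, (A1) and (A2), with absolute constants $K$ and $b$, for which the stated conclusion holds as $n\to\infty$.

(a) Let $n\le m=o(n^{7/3})$. Then $d_{\rm Kol}(\sigma_1(Z),\sigma_1(G))\to1$. Suppose in addition that $m\ge n^{5/3+\epsilon}$ for a fixed $\epsilon>0$, and that random signs replace the multipliers (1). Then the test (2) rejects with probability tending to one.

(b) Let $n$ be even, $m/n\to\infty$ and $m=o(n^{5/3})$. For every fixed bounded multiplier law satisfying (1), $\sup_y|F^*(y)-F(y)|\to1$ in probability, and the rejection probability of (2) tends to zero.

The networks in (a) are binary, and those in (b) are weighted. The theorem concerns these calibration methods. It is not a lower bound for all tests.

## 3. The largest eigenvalue of a sum of independent matrices

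Let $S=\sum_kX_k$ be a finite sum of independent centered symmetric $n\times n$ matrices. Suppose that, for all symmetric $D$,
$$\operatorname{Var}\{\operatorname{tr}(DS)\}\le K\|D\|_F^2,\qquad E\|S\|_F^2\ge n^2/K. \tag{3}$$
Suppose also that there are numbers $\beta_k$ and $b,m\ge1$ with
$$\beta(X_k)\le\beta_k\le b/\sqrt m,\qquad \sum_k\beta_k^2\le2b^2. \tag{4}$$
Put
$$\varepsilon_3=\frac{b^3n^{7/6}}{\sqrt m},\qquad \varepsilon_4=\frac{b^4n^{5/3}}{m},\qquad \delta=C\ell^c\big(\varepsilon_4^{1/2}+n^{-1/3}\big).$$

**Theorem 3.1 (Moment comparison).** Assume (3) and (4). The following statements hold for $\lambda_1$, and also with $\sigma_1$ in place of $\lambda_1$.

(i) If $G$ is centered Gaussian with the covariance of $S$, then $d_{\rm Kol}(\lambda_1(S),\lambda_1(G))\le C\ell^c(\varepsilon_3+n^{-1/3})$.

(ii) Let $S'=\sum_kX_k'$ have independent symmetric summands with $\beta(X_k')\le\beta_k$. If $X_k'$ and $X_k$ have the same mixed moments up to order three, then $d_{\rm Kol}(\lambda_1(S),\lambda_1(S'))\le\delta$.

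(iii) For every interval $J$, $P\{\lambda_1(S)\in J\}\le C\ell^3n^{1/6}|J|+\delta$. Moreover, $P\{\lambda_1(S)>C\sqrt n\}\le\delta$.

The proof needs the following Gaussian estimates.

**Proposition 3.2 (The Gaussian edge).** Let $G$ be a centered Gaussian symmetric matrix satisfying (3). There is $c_0=c_0(K)>0$ with the following property. For every deterministic symmetric $H_0$ with $\|H_0\|\le c_0\sqrt n$, the matrix $H=H_0+G$ satisfies:

(a) $P\{\lambda_1(H)\in J\}\le C\ell^3n^{1/6}|J|+Cn^{-3}$ for every interval $J$.

(b) With probability at least $1-Cn^{-3}$, we have $0<\lambda_1(H)\le C\sqrt n$ and, for all $h>0$,
$$\#\{j:\lambda_j(H)\ge\lambda_1(H)-h\}\le C\ell^3\big(1+n^{1/4}h^{3/2}\big). \tag{5}$$

**Remark 3.3.** The exponents arise as follows. Part (a) shows that it is enough to resolve $\lambda_1$ on the scale $n^{-1/6}$. Part (b) keeps $\operatorname{tr}R_z$ of order $\sqrt n$, up to logarithms, even this close to $\lambda_1$. A mismatch in moments of order $q$ then costs about $n^{1/6}(\sqrt n)^{q-1}m^{1-q/2}$. The two thresholds correspond to $q=3$ and $q=4$.

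**Remark 3.4.** Several ingredients come from earlier work.

- The resolvent trace is used as a barrier by Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).
- Matching moments with a model that has a Gaussian component follows Erdős, Yau and Yin (2012) and, for the bootstrap, Zhilova (2020). Deng and Zhang (2020) show the benefit of third-moment multipliers for maxima.
- Lemma B.1 is a weighted estimate in the spirit of Combes and Thomas (1973), applied to the Hermite degree. Bandeira et al. (2026) use the same grading to bound matrix norms.
- General anti-concentration bounds for Gaussian suprema (Chernozhukov et al., 2014) lead to $\sqrt n$ in place of $n^{1/6}$ in part (a). Arunachalam, Regev and Yao (2021) find the order $n^{1/6}$ for the Gaussian surface area of a particular random spectrahedron.

## 4. Conclusion

Under (A1) and (A2) with fixed constants, the spectral two-sample statistic can be calibrated without a model for the dependence between edges. Up to logarithms, the Gaussian approximation requires $n^{7/3}$ networks in the worst case, and the third-moment bootstrap requires $n^{5/3}$. We have not optimized the logarithms or the rate of decay in Theorem 2.3. We do not prove these thresholds for covariances that violate (A1).

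# Appendix

All error bounds are trivial for bounded $n$ after enlarging $C$, so we take $n$ large.

## A. Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal N=-\Delta+x\cdot\nabla$. This operator has eigenvalue $j$ on the $j$th Hermite space. For matrix-valued functions we write $\langle f,g\rangle=\int\operatorname{tr}(f^Tg)\,d\gamma$, with associated norm $\|f\|_2$.

**Proposition A.1 (Standard facts).**

(a) For an integer $r\ge1$, the domain of $\mathcal N^r$ consists of the functions whose weak derivatives up to order $2r$ lie in $L^2(\gamma)$.

(b) A Hilbert-valued $f$ in the $j$th Hermite space satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$ (Janson, 1997).

(c) The function $\cos(t\sqrt{\mathcal N})f$ is supported within distance $|t|$ of the support of $f$. If a set $\mathcal U$ is at distance at least $a$ from that support, then $\|1_{\mathcal U}e^{-t\mathcal N}f\|_2\le e^{-a^2/4t}\|f\|_2$ for $t>0$ (Cheeger, Gromov and Taylor, 1982; Sikora, 2004).

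**Proposition A.2 (Matrix Bernstein inequality; Tropp, 2012).** Let $W_k$ be independent centered symmetric matrices with $\|W_k\|\le r$ and $\|\sum EW_k^2\|\le\sigma^2$. Then
$$P\Big\{\Big\|\sum W_k\Big\|\ge y\Big\}\le2n\exp\{-y^2/(2\sigma^2+2ry/3)\}.$$

By (4), $\sum_k\beta_k^j\le2b^jm^{1-j/2}$ for $j\ge2$. In particular,
$$n^4\sum_k\beta_k^8\le2/n\qquad\text{when }\varepsilon_4\le1. \tag{6}$$

**Lemma A.3.** Suppose $\varepsilon_4\le1$. Let $W=\sum W_k$ have independent centered symmetric summands with $\beta(W_k)\le C\ell^2\beta_k$. Suppose $\operatorname{Var}\{\operatorname{tr}(DW)\}\le tK\|D\|_F^2$ for all symmetric $D$. Then, with probability at least $1-C\ell^c/n$,
$$\|W\|\le C\sqrt n\,\big(\sqrt{t\ell}+1/\ell\big).$$

*Proof.* For a unit vector $u$, we have $E|Wu|^2=\sum_i\operatorname{Var}(e_i^TWu)\le tKn$. Hence $\|\sum EW_k^2\|\le tKn$.

Minkowski's inequality gives $E\|W_k\|_F^8\le(n\beta(W_k))^8$. With $r=\sqrt n/\ell^2$, (6) therefore gives $\sum_kE\|W_k\|^8/r^8\le C\ell^c/n$.

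Discard each summand whose norm exceeds $r$. This changes $W$ with probability at most $C\ell^c/n$, and it changes the mean by at most $r$ in norm. Now center the truncated summands and apply Proposition A.2. ∎

## B. Proof of Proposition 3.2

Write $G=G(x)=\sum_ix_iB_i$ with $x\sim\gamma$. Set
$$\lambda(x)=\lambda_1(H(x)),\qquad \mathcal S(D)=\sum_iB_iDB_i,\qquad V(u)=\sum_i(u^TB_iu)^2 .$$
By (3), $\|G(x)\|_F\le\sqrt K|x|$. Hence $\lambda$ is convex and $\sqrt K$-Lipschitz, and $V(u)\le K$ for unit $u$.

On the set $\{\lambda<z\}$, differentiating $R_z=R_z(H)$ gives
$$\mathcal NR_z=R_zQ_zR_z,\qquad Q_z=G-2\mathcal S(R_z). \tag{7}$$

**Lemma B.1.** For $z\in\mathbb R$ and $n^{-1/6}\le h\le\sqrt n$,
$$P\big\{\lambda\le z-5h,\ \|\mathcal NR_z\|>C\ell^3n^{1/4}h^{-3/2}\big\}\le4n^{-5}.$$

*Proof.* Put $r=\lceil3\ell\rceil$, $a=h/\sqrt K$ and $\kappa=C_1\ell^2n^{1/4}h^{-1/2}$. For a large constant $C_1=C_1(K)$ and large $n$,
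$$\max\{r,(2r+2)^2/a^2\}\le\kappa\le n. \tag{8}$$

*Step 1: a cutoff.* Let $U$ be a sum of $2r+2$ independent uniform variables on $[-a/(2r+2),a/(2r+2)]$, and let $\phi(y)=E\cos(Uy)$. By (8), $|\phi(\sqrt j)|\le\min(1,\kappa/j)^{r+1}$. Define
$$\chi=\phi(\sqrt{\mathcal N})\,1\{\lambda\le z-3h\}.$$
Apply Proposition A.1(c) to this indicator and to its complement. Since $|U|\le a$, almost everywhere we have $\chi=0$ on $\{\lambda>z-2h\}$ and $\chi=1$ on $\{\lambda<z-4h\}$.

The bound on $\phi$ shows that $\chi$ lies in the domain of $\mathcal N^{r+1}$, and that
$$\|\chi\|_2\le1,\qquad\|(\mathcal N+\kappa)^r\chi\|_2\le(2\kappa)^r .$$

*Step 2: a weighted $L^2$ estimate.* Let $M=z-H$, and let $\psi=\chi R_z$, extended by zero. Then $M\psi=\chi I$. Each derivative of $R_z$ is bounded on $\{\lambda<z-h\}$, so $\psi$ also lies in the domain of $\mathcal N^{r+1}$.

Let $\psi_j$ be the Hermite components of $\psi$. Put $w_j=(j+\kappa)^r$ and $\Psi=(\mathcal N+\kappa)^r\psi$. Multiplication by $z-H_0$ preserves the Hermite degree, while multiplication by $G$ changes it by one. Expanding both sides therefore gives
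$$\langle\Psi,M\Psi\rangle=\big\langle\Psi,(\mathcal N+\kappa)^r\chi\,I\big\rangle+\sum_j(w_{j+1}-w_j)^2\langle\psi_{j+1},G\psi_j\rangle. \tag{9}$$

To bound the sum, note that $E\|G\|\le C\sqrt n$ by a net argument. By Gaussian concentration, $\|G\|$ has $L^{2j+4}$ norm at most $C(\sqrt n+\sqrt j)$. Hölder's inequality and Proposition A.1(b), with $p=2+2/(j+1)$, then give
$$\|G\psi_j\|_2\le C(\sqrt n+\sqrt j)\|\psi_j\|_2 .$$
This also justifies the expansion in (9).

We have $w_{j+1}-w_j\le rw_{j+1}/(j+\kappa)$ and $w_{j+1}\le ew_j$. For large $C_1$, the sum in (9) is therefore at most
$$Cr^2\sqrt n\,\kappa^{-2}\|\Psi\|_2^2\le h\|\Psi\|_2^2 .$$

Since $(\mathcal N+\kappa)^r$ is a differential operator, $\Psi$ is supported on $\{\lambda\le z-2h\}$. The left side of (9) is thus at least $2h\|\Psi\|_2^2$. Consequently,
$$\|\mathcal N^r\psi\|_2\le\|\Psi\|_2\le\sqrt n\,(2\kappa)^r/h. \tag{10}$$

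*Step 3: passage to the spectral norm.* Let $t_0=r/(2e^2\kappa)$. Markov's polynomial inequality gives $|g'(0)|\le(2r^2/t_0)\max_{[0,t_0]}|g|$ for polynomials $g$ of degree less than $r$. By Hahn–Banach, there is a signed measure $\nu$ on $[0,t_0]$ with $\int g\,d\nu=-g'(0)$ for these polynomials, and with total variation at most $L=4e^2r\kappa$.

Taylor's theorem gives $|j-\int e^{-tj}d\nu(t)|\le L(t_0j)^r/r!$ for $j\ge0$. Combining this with (10) and $r!\ge(r/e)^r$, we get
$$\Big\|\mathcal N\psi-\int e^{-t\mathcal N}\psi\,d\nu(t)\Big\|_2\le Le^{-r}\sqrt n/h .$$

Split $\psi=\psi'+\psi''$, where $\psi'=R_z1\{\lambda<z-4h\}$. The operator $e^{-t\mathcal N}$ is an average, so $\|e^{-t\mathcal N}\psi'\|\le1/h$ pointwise.

The support of $\psi''$ is at distance at least $a$ from $\mathcal U=\{\lambda\le z-5h\}$. Also $\|\psi''\|_2\le\sqrt n/h$, and $a^2/4t_0\ge r$ by (8). Proposition A.1(c) gives $\|1_{\mathcal U}e^{-t\mathcal N}\psi''\|_2\le e^{-r}\sqrt n/h$ for $t\le t_0$.

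On $\mathcal U$ we have $\mathcal N\psi=\mathcal NR_z$. Hence $\|\mathcal NR_z\|\le(L/h)(1+\Theta)$ there, for a function $\Theta$ with $\|\Theta\|_2\le2\sqrt ne^{-r}$. Finally, $P(\Theta>1)\le4n^{-5}$ and $L/h\le C\ell^3n^{1/4}h^{-3/2}$. ∎

**A good event.** By (3), $E\|G\|^2\ge n/K$. The variables $\lambda_1(G)$ and $\lambda_1(-G)$ have the same law, and $\|G\|$ is their maximum. Gaussian concentration therefore gives constants $c_0\le1\le C_0$, depending on $K$, such that with probability at least $1-e^{-n/C}$,
$$4c_0\sqrt n\le\lambda_1(G)\le\|G\|\le C_0\sqrt n .$$

For a small $c_1=c_1(K)>0$, we also have, with probability at least $1-Ce^{-n/C}$,
$$|u|=1,\quad u^TGu\ge c_0\sqrt n\quad\Longrightarrow\quad V(u)\ge c_1. \tag{11}$$
To see this, take a $c_0/(5C_0)$-net inside the set of unit vectors with $V(u)<c_1$. It can be chosen with at most $(15C_0/c_0)^n$ points. Each net point satisfies $u^TGu\le c_0\sqrt n/2$ except with probability $\exp(-c_0^2n/8c_1)$. Passing from the net to the whole set adds at most $2c_0\sqrt n/5$.

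Now apply Lemma B.1 to all $h=2^in^{-1/6}\le c_0\sqrt n$ with $i\ge0$, and to all $z\in h\mathbb Z\cap[-n,n]$. There are at most $Cn^{7/6}$ such pairs. Let $\Omega$ be the event on which all the preceding bounds hold. Then $P(\Omega^c)\le Cn^{-3}$, and $3c_0\sqrt n\le\lambda\le C\sqrt n$ on $\Omega$.

**Proof of (b).** Work on $\Omega$ and fix one of these values of $h$. Let $\Pi$ be the spectral projection of $H$ on $[\lambda-h,\lambda]$, and let $N$ be its rank. Choose $z\in h\mathbb Z$ with $5h\le z-\lambda<6h$. By (7) and Lemma B.1,
$$\|\Pi Q_z\Pi\|+\|\Pi Q_{z+h}\Pi\|\le C\ell^3n^{1/4}h^{1/2}. \tag{12}$$
We have $Q_{z+h}-Q_z=2\mathcal S(R_z-R_{z+h})$ and $R_z-R_{z+h}\succeq\Pi/(56h)$. The map $\mathcal S$ preserves positivity, so
$$\operatorname{tr}\{\Pi\mathcal S(\Pi)\}\le C\ell^3n^{1/4}h^{3/2}N .$$

Every unit vector $u$ in the range of $\Pi$ satisfies $u^TGu\ge\lambda-h-\|H_0\|\ge c_0\sqrt n$. By (11), it has $V(u)\ge c_1$. Averaging over the unit sphere of this range gives
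$$c_1\le\frac{2\operatorname{tr}\{\Pi\mathcal S(\Pi)\}+\sum_i(\operatorname{tr}\Pi B_i)^2}{N(N+2)} .$$
By (3), $\sum_i(\operatorname{tr}\Pi B_i)^2\le KN$. This proves (5) for the chosen values of $h$. The other values follow from monotonicity and from $N\le n$.

**Proof of (a).** By Alexandrov's theorem, $\lambda$ is twice differentiable almost everywhere. At such a point let $u$ be a unit top eigenvector. Then $\partial_i\lambda=u^TB_iu$, so $|\nabla\lambda|^2=V(u)$ and $x\cdot\nabla\lambda=u^TGu$.

For $w\perp u$, the Rayleigh quotient of $H+tB_i$ at $u+tw$ gives
$$\tfrac12\partial_i^2\lambda\ge2w^TB_iu-w^T(\lambda-H)w .$$
Take $w=R_z(I-uu^T)B_iu$ with $z>\lambda$, and sum over $i$. This yields the pointwise bound
$$x\cdot\nabla\lambda-\Delta\lambda\le u^TQ_zu+\frac{2V(u)}{z-\lambda}.$$
On $\Omega$, use (12) with $h=n^{-1/6}$ to bound the right side by $C\ell^3n^{1/6}$. Off $\Omega$, convexity bounds the left side by $\|G\|$.

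Let $\theta(y)=|J\cap(-\infty,y]|$ for a bounded interval $J$. The singular part of the distributional Laplacian of $\lambda$ is nonnegative. Gaussian integration by parts therefore gives
$$E\big[1_J(\lambda)|\nabla\lambda|^2\big]\le E\big[\theta(\lambda)(x\cdot\nabla\lambda-\Delta\lambda)\big]\le C\ell^3n^{1/6}|J| .$$
Since $|\nabla\lambda|^2\ge c_1$ on $\Omega$, part (a) follows. ∎

## C. Proof of Theorem 3.1

It suffices to treat $\lambda_1$. Indeed, $\sigma_1(S)=\lambda_1(S\oplus-S)$, and this direct sum satisfies (3) with $2K$ and satisfies (4) unchanged. We may assume $\varepsilon_4\le1$, because $\varepsilon_4^{1/2}\le\varepsilon_3$.

### C.1 Test functions

Let $\Lambda=C_2\ell^3\sqrt n$ with $C_2=C_2(K)$ large. Call a matrix $W$ *regular* if
$$\operatorname{tr}R_z(W)\le\Lambda/2\qquad\text{for all }z\ge\lambda_1(W)+1/(2\sqrt n).$$
Summing over dyadic distances from $\lambda_1$ shows that (5) implies regularity.

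Call a random matrix $Y$ *tame* if, with $\omega=C\ell^c/n$, the following two conditions hold.

- For every interval $J$, $P\{\lambda_1(Y)\in J\}\le C\ell^3n^{1/6}|J|+\omega$.
- With probability at least $1-\omega$, $Y$ is regular and $0<\lambda_1(Y)\le C\sqrt n$.

Fix a smooth nonincreasing $\varphi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let $p=\lceil\log_2n\rceil$. For $h\ge n^{-1/2}$ and $z\le z'\le z+9h$, define the *test function*
$$f(W)=\varphi(U_1)\varphi(U_2),\qquad U_1=\operatorname{tr}\big[(hR_z(W))^p\big],\qquad U_2=\frac{\operatorname{tr}R_{z'}(W)}{\Lambda},$$
with $f(W)=0$ if $\lambda_1(W)\ge z$. The first factor equals one if $\lambda_1(W)\le z-2h$, and it vanishes if $\lambda_1(W)\ge z-h/2$. In particular, $f$ is smooth.

**Lemma C.1 (One replacement).** Let $q\in\{3,4\}$. Suppose that $X$ and $X'$ have the same mixed moments up to order $q-1$, and that $\beta(X),\beta(X')\le\beta$. For every deterministic symmetric $W$,
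$$|Ef(W+X)-Ef(W+X')|\le Cp^8\left\{\frac{\beta^q\Lambda^{q-1}}{h}\,1_{\mathcal L}(W)+(\beta\Lambda)^8\right\}.$$
Here $\mathcal L$ is the set of matrices that are not regular or have $\lambda_1\in[z-4h,z]$.

*Proof.* The set $\mathcal D=\{\lambda_1<z,\ U_1\le2,\ U_2\le2\}$ is closed and convex, and it contains the support of $f$. It is stable under subtracting positive semidefinite matrices. Put $h_0=h/(4p)$.

*Case 1: $W-h_0I\notin\mathcal D$.* By separation, there is a nonzero symmetric $D$ with
$$\operatorname{tr}\{D(W-h_0I)\}>\sup_{W'\in\mathcal D}\operatorname{tr}(DW').$$
The stability of $\mathcal D$ forces $D\succeq0$, and we normalize $\operatorname{tr}D=1$. Then $f(W+X)\ne0$ implies $|\operatorname{tr}(DX)|\ge h_0$.

Minkowski's inequality gives $\|\operatorname{tr}(DX)\|_8\le\beta$. Since $1/h\le\Lambda$, we obtain $Ef(W+X)\le(4p\beta\Lambda)^8$. The same bound holds for $X'$.

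*Case 2: $W-h_0I\in\mathcal D$.* Now $z-W+h_0\succeq h/2$, so $z-W\succeq(1-\frac1{2p})(z-W+h_0)$. Let $r_i$ be the eigenvalues of $R=R_z(W)$. Using $z'-z\le9h$, we get
$$r_i\le4/h,\qquad\sum_i(hr_i)^p\le4,\qquad\sum_ir_i\le76\Lambda .$$

Work in an eigenbasis of $W$, and define
$$T=R^{1/2}XR^{1/2},\qquad\tau=\|T\|_F,\qquad\rho_i=(hr_i)^p+r_i/\Lambda,$$
$$\Gamma=\tau\sum_i\rho_i|T_{ii}|+\sum_{i,j}\rho_iT_{ij}^2 .$$
Since $\sum\rho_i\le80$, we have $\Gamma\le C\tau^2$. Minkowski's and Hölder's inequalities give
$$\|\tau\|_8\le C\beta\Lambda,\qquad\|\Gamma\|_4\le C\beta^2\Lambda/h. \tag{13}$$

Expand $U_1(W+tX)$ in powers of $t$. For $j\ge1$, the coefficient of $t^j$ is a sum of $\binom{p+j-1}{j}\le p^j$ terms of the form
$$h^p\operatorname{tr}\big(R^{1+d_1}X\cdots R^{1+d_j}X\big),\qquad d_a\ge0,\quad\sum_ad_a=p .$$
Let $\bar T$ be the entrywise absolute value of $T$. Write each trace as a sum over index cycles $(i_1,\dots,i_j)$, and use $\prod_ar_{i_a}^{d_a}\le\sum_a(d_a/p)r_{i_a}^p$. Each term is then bounded in absolute value by
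$$\sum_i\rho_i(\bar T^j)_{ii}\le\Gamma\tau^{j-2}.$$
The same argument, with exponent one in place of $p$, applies to $U_2$. So for both functions the coefficient of $t^j$ is at most $p^j\Gamma\tau^{j-2}$ in absolute value. (The case $\tau=0$ is trivial.)

Let $\mathcal R$ be the remainder in the Taylor expansion of $f(W+X)$ at $W$ through order $q-1$. We bound it according to the size of $\tau$.

If $p\tau>1/2$, use $|f|\le1$ and the bound $C(p\tau)^j$ on the $j$th derivative at $t=0$. This gives $|\mathcal R|\le C(p\tau)^8$.

If $p\tau\le1/2$, summing the series gives $|\partial_t^jU_i|\le Cp^j\Gamma\tau^{j-2}$ for $t\in[0,1]$ and $1\le j\le q$. The chain rule and $\Gamma\le C\tau^2$ then give $|\mathcal R|\le Cp^q\Gamma\tau^{q-2}$.

If $p\tau\le1/2$ and also $W\notin\mathcal L$, then $\mathcal R=0$. Indeed, $W$ is regular and $\lambda_1(W)<z-4h$, so $U_1,U_2\le1/2$ at $W$. Since $X\preceq\tau(z-W)$, both are at most one at $W+X$. Thus $f=1$ near $W$ and at $W+X$.

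By (13), $E|\mathcal R|$ satisfies the stated bound. The same holds for $X'$, and the two Taylor polynomials have equal expectations. ∎

**Lemma C.2 (From test functions to distributions).** Let $Y$ be tame, and let $n^{-1/2}\le\eta\le1$. Suppose that a random symmetric matrix $W$ satisfies $|Ef(W)-Ef(Y)|\le\mathcal E$ for every test function with $h\ge\eta$. Then
$$d_{\rm Kol}\big(\lambda_1(W),\lambda_1(Y)\big)\le C\big(\ell^3n^{1/6}\eta+\omega+\ell\,\mathcal E\big).$$

*Proof.* The test function with $z=z'=y$ and $h=\eta$ is at most $1\{\lambda_1\le y\}$. It equals one on regular matrices with $\lambda_1\le y-2\eta$. This gives the required lower bound on $P\{\lambda_1(W)\le y\}$.

For the upper bound, first let $y\ge0$. Put $h_j=4^j\eta$ and $z_j=y+3h_j$. Define
$$g_j=\varphi\big(\operatorname{tr}[(h_jR_{z_j})^p]\big),\qquad\tilde g_j=\varphi(\operatorname{tr}R_{z_j}/\Lambda),$$
both set to zero when $\lambda_1\ge z_j$. Then $g_j=1$ for $\lambda_1\le y+h_j$, and $g_j=0$ for $\lambda_1\ge y+\frac52h_j$. Hence $g_j\le g_{j+1}$.

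Choose $j_0\le C\ell$ with $h_{j_0}\ge n$, and set
$$g=\sum_{j<j_0}(g_{j+1}-g_j)\,\tilde g_{j+1}.$$
Since $z_{j+1}-z_j=9h_j$, this is a signed sum of $2j_0$ test functions. It satisfies $g\le1-g_0\le1\{\lambda_1>y\}$.

On a regular matrix, $\tilde g_{j+1}=1$ whenever $g_{j+1}\ne0$, so the sum telescopes. Thus $g=1$ on regular matrices with $y+3\eta\le\lambda_1\le n$. This gives the required lower bound on $P\{\lambda_1(W)>y\}$. The case $y<0$ follows from the case $y=0$. ∎

### C.2 Completion of the proof

Let $t=\ell^{-2}$. Let $\zeta_k$ equal $1/t$ with probability $t^3$, and zero otherwise. Then $E\zeta_k^2=t$ and $E\zeta_k^3=1$. Let $G_k$ and $G_k'$ be centered Gaussian with the covariance of $X_k$. Take all these variables independent of each other and of the $X_k$, and put
$$Y=\sum_kY_k,\qquad Y_k=\zeta_kX_k+\sqrt{1-t}\,G_k .$$
Then $Y_k$ matches $X_k$ up to order three, and $\beta(Y_k)\le C\ell^2\beta_k$.

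By Lemma A.3, $\|\sum\zeta_kX_k\|\le C\sqrt{n/\ell}$ outside an event of probability $C\ell^c/n$. The Gaussian part of $Y$ satisfies (3) with $2K$. Conditioning on $\sum\zeta_kX_k$ and applying Proposition 3.2 shows that $Y$ is tame. By the same argument, $Y$ stays tame if any of the terms $\zeta_kX_k$ are deleted or replaced by $\sqrt t\,G_k'$.

Replace $X_k$ by $Y_k$ one index at a time, conditioning on the other summands. Lemma C.1 with $q=4$, together with (6), gives
$$|Ef(S)-Ef(Y)|\le C\ell^c\big(\varepsilon_4n^{-1/6}/h+1/n\big).$$
Lemma C.2 with $\eta=n^{-1/6}\varepsilon_4^{1/2}+n^{-1/2}$ then yields
$$d_{\rm Kol}\big(\lambda_1(S),\lambda_1(Y)\big)\le C\ell^c\big(\varepsilon_4^{1/2}+n^{-1/3}\big). \tag{14}$$
The same bound holds for $S'$. This proves (ii), and (iii) follows because $Y$ is tame.

For (i), start from $Y$ and replace $\zeta_kX_k$ by $\sqrt t\,G_k'$ one index at a time. The final matrix has the law of $G$. At each step, the matrix without the term being replaced is tame. It therefore lies in $\mathcal L$ with probability at most $C\ell^cn^{1/6}h$.

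Lemma C.1 with $q=3$ now gives $|Ef(Y)-Ef(G)|\le C\ell^c(\varepsilon_3+1/n)$ for every test function. Apply Lemma C.2 with $\eta=n^{-1/2}$, and combine the result with (14) and $\varepsilon_4^{1/2}\le\varepsilon_3$. ∎

## D. Proofs of Theorems 2.2 and 2.3

Rescale so that $v=1$. Then
$$Z^\circ=S_1+S_2,\qquad S_s=\sum_kX_{sk},\qquad X_{sk}=(-1)^{s-1}\frac{\sqrt m}{m_s}\big(A_s^{(k)}-P_s\big).$$
Conditions (3) and (4) hold with $\beta_{sk}=b\sqrt m/m_s$. Theorem 2.2 is therefore Theorem 3.1(i).

For Theorem 2.3 we may assume $\varepsilon_4\le1$. We use two independent copies of the multipliers, a device going back to Hoeffding (1952).

Let $\tilde Z=\sum\xi_{sk}X_{sk}$, and let $\tilde F$ be the distribution function of $\sigma_1(\tilde Z)$ given the data. By (1) and Theorem 3.1(ii),
$$|E\tilde F(y)-F(y)|\le\delta .$$

Let $\xi_{sk}'$ and $X_{sk}'$ be independent copies of the multipliers and the summands. The matrices
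$$\xi_{sk}X_{sk}\oplus\xi_{sk}'X_{sk}\qquad\text{and}\qquad X_{sk}\oplus X_{sk}'$$
have the same moments up to order three. Within a block this follows from (1). Every such moment involving both blocks vanishes for both matrices.

The sum of the matrices $X_{sk}\oplus X_{sk}'$ satisfies (3) with $2K$. The norm of a direct sum is the larger of the two norms, so Theorem 3.1(ii) gives
$$|E[\tilde F(y)^2]-F(y)^2|\le C\delta .$$
Hence $E[\{\tilde F(y)-F(y)\}^2]\le C\delta$ for every $y$, and the same holds for left limits. Evaluate at the $i/N$ quantiles of $F$ and use monotonicity. With $N=\lceil\delta^{-1/3}\rceil$, this gives
$$E\sup_y|\tilde F(y)-F(y)|\le C\sqrt{N\delta}+1/N\le C\delta^{1/3}.$$

It remains to account for centering by the sample means. If $\bar\xi_s$ is the average multiplier in group $s$, then
$$Z^*=\tilde Z-\bar\xi_1S_1-\bar\xi_2S_2 .$$
Lemma A.3 gives $\|S_s\|\le C\sqrt{n\ell}$ outside an event of probability $C\ell^c/n$. Chebyshev's inequality gives $|\bar\xi_s|\le n^{1/6}m^{-1/2}$ outside an event of probability $n^{-1/3}$. Thus, with $\eta=C\sqrt\ell\,n^{2/3}m^{-1/2}$,
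$$P\{\|Z^*-\tilde Z\|>\eta\}\le C\delta. \tag{15}$$
Since $n^{1/6}\eta\le C\sqrt\ell\,\varepsilon_4^{1/2}$, Theorem 3.1(iii) gives $F(y+\eta)-F(y-\eta)\le C\delta$. It follows that $E\sup_y|F^*(y)-F(y)|\le C\delta^{1/3}$, which is the claim. ∎

## E. Proofs of Corollaries 2.4 and 2.5

By Theorem 2.3, there are numbers $a_n\to0$ such that $\sup|F^*-F|\le a_n$ with probability tending to one. On that event, $\hat c_\alpha$ lies between the $1-\alpha-a_n$ and $1-\alpha+a_n$ quantiles of $F$. By Theorem 3.1(iii), the largest jump of $F$ tends to zero. This proves Corollary 2.4.

The same results show that $\sigma_1(Z^\circ)$ and $\hat c_\alpha$ are at most $C\sqrt{nv}$ with probability tending to one. Corollary 2.5 follows from $\sigma_1(Z)\ge\sqrt m\,\sigma_1(P_1-P_2)-\sigma_1(Z^\circ)$. ∎

## F. Proof of Theorem 2.6

We use the following consequences of known Tracy–Widom theorems.

**(T1)** If $\mathbf X$ is an $n\times m$ matrix of independent random signs with $n\le m$, then $\lambda_1(\mathbf X\mathbf X^T)=(\sqrt m+\sqrt n)^2+O_P(\sqrt m\,n^{-1/6})$ (Péché, 2009; Feldheim and Sodin, 2010).

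**(T2)** A symmetric matrix with zero diagonal and independent $N(0,1)$ entries above it has norm $2\sqrt n+O_P(n^{-1/6})$ (Lee and Yin, 2014).

**(T3)** Let $\mathbf Y$ be $d\times d$ with independent $N(0,\Sigma)$ rows, where $\|\Sigma-I\|\to0$. Then $\sigma_1(\mathbf Y)^2/d=E_+(\Sigma)+O_P(d^{-2/3})$ (Lee and Schnelli, 2016), where
$$E_+(\Sigma)=\min_{0<\theta<1/\|\Sigma\|}\Big\{\frac1\theta+\frac1d\operatorname{tr}\big[\Sigma(I-\theta\Sigma)^{-1}\big]\Big\}.$$

**Part (a).** In population 1, draw independent signs $x_1,\dots,x_n$ for each network, and join $i\ne j$ when $x_i=x_j$. Population 2 is the Erdős–Rényi graph with edge probability $1/2$. Take $m_1=m$ and $m_2=n^3m$.

In both populations the edges are pairwise independent with mean $1/2$. So $H_0$ and (A1) hold, and $v\to1/4$. Condition (A2) follows from hypercontractivity for polynomials of degree at most two in random signs.

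The second sample contributes $O_P(n^{-1/2})$ to $Z$ in Frobenius norm. Up to this error, $2Z=m^{-1/2}(\mathbf X\mathbf X^T-mI)$. By (T1) and (T2),
$$2\sigma_1(Z)\ge2\sqrt n+\frac{n}{\sqrt m}-O_P(n^{-1/6}),\qquad2\sigma_1(G)=2\sqrt n+O_P(n^{-1/6}).$$
When $m=o(n^{7/3})$, the gap $n/\sqrt m$ is of larger order than $n^{-1/6}$. This proves the first claim.

With random signs as multipliers, the summands $\xi_{sk}X_{sk}$ match Gaussian matrices up to order three. If $m\ge n^{5/3+\epsilon}$, Theorem 3.1(ii) and (15) give $2\sigma_1(Z^*)=2\sqrt n+O_P(n^{-1/6})$. The same then holds for $2\hat c_\alpha$, so the test rejects with probability tending to one.

**Part (b).** Write $n=2d$, and take $m_1=m_2=m$. Let $A_2=0$ and
$$A_1=\begin{pmatrix}0&xy^T\\yx^T&0\end{pmatrix},$$
where $x$ and $y$ are independent $N(0,I_d)$ vectors. Then $v=1/2$, and $H_0$, (A1) and (A2) hold.

Both $\sigma_1(Z)$ and $\sigma_1(Z^*)$ have the form $\sigma_1(\mathbf Y)$ with
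$$\mathbf Y=m^{-1/2}\sum_ka_kx_ky_k^T .$$
Here $a_k=1$ for $Z$, and $a_k=\xi_{1k}-\bar\xi_1$ for $Z^*$. The average of $a_k^4$ converges in probability to a constant $\mu$. For $Z$ we have $\mu=1$. For $Z^*$ we have $\mu=E\xi^4\ge1+(E\xi^3)^2=2$.

Given the $a_k$ and $y_k$, the rows of $\mathbf Y$ are independent $N(0,\Sigma)$ vectors, with $\Sigma=m^{-1}\sum a_k^2y_ky_k^T$. The weights are bounded and $m/d\to\infty$, so $\|\Sigma-I\|\to0$ in probability. Decompose
$$\Sigma-I=\Big(\frac1m\sum_ka_k^2-1\Big)I+\frac1m\sum_ka_k^2(y_ky_k^T-I).$$
The first coefficient is $O_P(m^{-1/2})$. In the squared Frobenius norm of the second term, the terms with equal indices contribute $(\mu+o_P(1))d^2/m$. Given the weights, the terms from distinct pairs of indices are centered and uncorrelated, and they contribute $O_P(d/m)$. Since $m=o(d^2)$,
$$\frac1d\operatorname{tr}(\Sigma-I)=o_P(d/m),\qquad\frac1d\operatorname{tr}\big[(\Sigma-I)^2\big]=(\mu+o_P(1))\frac dm .$$

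The minimizer in (T3) tends to $1/2$. Expanding the trace to second order around $\Sigma=I$ gives $E_+(\Sigma)=4+(4\mu+o_P(1))d/m$.

Now apply (T3) conditionally. Because $m=o(d^{5/3})$, its error $d^{-2/3}$ is $o(d/m)$. Therefore
$$\frac{\sigma_1(Z)^2}{d}=4+(4+o_P(1))\frac dm,\qquad\frac{\sigma_1(Z^*)^2}{d}\ge4+(8+o_P(1))\frac dm .$$
At $y=\{d(4+6d/m)\}^{1/2}$ we thus have $F(y)\to1$, while $F^*(y)\to0$ in probability. Both claims follow. ∎
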